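# The detection boundary for differential Markov random fields

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Two microbial communities may differ through one strong change in their interaction network or through many faint changes. Cai et al. (2019) proposed a maximum test for the equality of two binary Markov random fields, and found the order of the smallest single change that can be detected. We determine the exact minimax constant for every polynomial number of changes. It is attained by a test that has finite-sample level under any common distribution and adapts to the number of changes. The power guarantee allows dense networks of bounded neighbourhood weight at any temperature, arbitrarily unbalanced samples, and any dimension $p$ with $\log p=o(n)$, where $n$ is the smaller sample size. Only the difference of the networks must be sparse, with degree at most a small multiple of $(n/\log p)^{1/2}$. This order is sharp.

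*Some key words:* Detection boundary; Differential network; Ising model; Minimax testing; U-statistic.

## 1. INTRODUCTION

### 1.1. Markov random field model for binary networks

Recording whether each of $p$ microbial taxa is abundant gives a vector in $\{-1,1\}^p$. We describe its conditional dependence structure by the binary Markov random field
$$
\mathrm{pr}_\Theta(x)\propto\exp\Big(\sum_{0\le r<t\le p}\theta_{r,t}x_rx_t\Big),\qquad x_0=1,\tag{1}
$$
where $\Theta$ is symmetric with zero diagonal. The parameters $\theta_{0,t}$ are external fields. Setting them to zero gives the model of Cai et al. (2019).

### 1.2. Detection of a differential network

Given independent samples of sizes $n_1$ and $n_2$ from (1), with parameters $\Theta_1=(\theta_{r,t,1})$ and $\Theta_2=(\theta_{r,t,2})$, we test
$$
H_0:\Theta_1=\Theta_2\quad\text{versus}\quad H_1:\Theta_1\ne\Theta_2 .
$$
Write $\Delta=\Theta_1-\Theta_2=(\delta_{r,t})$ and $n=\min(n_1,n_2)$.

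The test of Cai et al. (2019) extends the Gaussian procedure of Xia et al. (2015) and is calibrated by an extreme value limit. It is consistent if one standardized entry of $\Delta$ exceeds $4(\log p)^{1/2}$. Their lower bound has the same order, with an unspecified constant. They assume bounded neighbourhood weights, $n_1\asymp n_2$ and $\log p=o(n^{1/3})$. They also need initial estimators whose accuracy is guaranteed when both networks have degree $o\{n^{1/2}/(\log p)^{3/2}\}$.

Kim et al. (2021) allowed dense networks by estimating the density ratio directly, again with a maximum statistic. Gangrade et al. (2020) gave lower bounds, up to constants, for detecting $s$ structural changes. Their bounds for $s\lesssim p$ depend on $p/s^2$, and they conjectured that the correct quantity is $p^2/s^2$.

For independent normal means, the exact trade-off between the number and the size of the signals is due to Ingster (1997) and Donoho & Jin (2004). Related one-sample results cover covariance matrices (Chen et al., 2023) and Gaussian graphical models (Qiu & Guo, 2024). The closest two-sample result we know is the covariance test of Chen et al. (2019). It assumes mixing and a sufficiently accurate estimate of the null mean of its statistic. In exponentially growing dimension, it reaches the normal-means boundary only for at most $p^{3/4}$ changes.

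### 1.3. Our contribution

Suppose that at least $p^\gamma$ standardized entries of $\Delta$ exceed $c(\log p)^{1/2}$. We prove that the critical value of $c$ is
$$
c^*(\gamma)=\begin{cases}2-(2\gamma)^{1/2},&0\le\gamma\le1/2,\\ (2-2\gamma)^{1/2},&1/2<\gamma\le1.\end{cases}\tag{2}
$$
This is the Ingster–Donoho–Jin curve for $p(p-1)/2$ means. Thus the unknown network costs nothing in the leading constant, even if it is dense and has long-range correlations. Theorem 2 of Cai et al. (2019) concerns the endpoint $\gamma=0$. For $\gamma>1/2$, their maximum statistic misses (2) even when its nuisance parameters are known.

Our test is valid in finite samples, so it needs no counterpart of the limit in their Theorem 1. We also show that the boundary moves strictly upwards when the degree of $\Delta$ is allowed to be a fixed multiple of $(n/\log p)^{1/2}$.

There are two difficulties. Without sparsity, the bias of an estimated edge score can have the same order as the signal. We show that either the biases in the two samples nearly cancel or an auxiliary test rejects. Estimated scores also have many small correlations, whose total effect need not be small. We suppress them with U-statistics of order proportional to $\log p$.

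## 2. GLOBAL TESTING OF MARKOV NETWORKS

### 2.1. Notation and problem set-up

The samples are $X^{(1)},\dots,X^{(n_1)}$ and $Y^{(1)},\dots,Y^{(n_2)}$. Expectation in population $k$ is $E_k$, and $D(g)=E_1g-E_2g$. Put $L=\log p$ and $q=p(p-1)/2$. The letters $e$ and $f$ denote pairs $(r,t)$ with $1\le r<t\le p$. For an affine function $u(x)=\sum_{j=0}^pa_jx_j$, let $|u|_1=\sum_j|a_j|$. With $u_{r,k}(x)=\sum_{j\ne r}\theta_{r,j,k}x_j$, the conditional mean of $x_r$ given the other variables in population $k$ is $\tanh u_{r,k}$.

The test has integer tuning parameters $10\le h\le n$ and $m\ge1$. Set
$$
\epsilon=1/h,\quad N=\lfloor\epsilon n\rfloor,\quad\tau=(L/N)^{1/2},\quad b_k=\lfloor n_k/N\rfloor-2,\quad\beta=1/b_1+1/b_2 .
$$
The first batch consists of $X^{(1)},\dots,X^{(N)}$. The second consists of the pairs $(X^{(i)},Y^{(i)})$ with $N<i\le2N$. From the remaining data we form $N$ disjoint blocks, each containing $b_1$ observations of $X$ and $b_2$ of $Y$.

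### 2.2. Derivation of the entrywise statistics

For $z=(\theta,a,b)$, let $\pi_z(x,y)\propto\exp(\theta xy+ax+by)$ be a distribution on $\{-1,1\}^2$, and define
$$
\omega(z)=16\Big\{\sum_{x,y}\frac1{\pi_z(x,y)}\Big\}^{-1},\qquad\psi(x,y;z)=\frac{\omega(z)\,xy}{4\pi_z(x,y)} .
$$
Both are smooth in $z$, with $0<\omega\le1$ and $|\psi|\le4$. Since $\pi_z\psi=\omega xy/4$, under $\pi_z$ we have
$$
E(\psi\mid x)=E(\psi\mid y)=0,\qquad E(\psi xy)=E(\psi^2)=\omega(z).\tag{3}
$$

For $e=(r,t)$, the conditional law of $(x_r,x_t)$ given the other variables in population $k$ is $\pi_{z_{e,k}}$, where
$$
z_{e,k}=(\theta_{r,t,k},\ u_{r,k}-\theta_{r,t,k}x_t,\ u_{t,k}-\theta_{r,t,k}x_r).
$$
Let $\psi_{e,k}=\psi(x_r,x_t;z_{e,k})$, $F_{e,k}=E_k\omega(z_{e,k})$ and $s_{e,k}=1/F_{e,k}$. The function $\psi_{e,k}$ is a symmetric form of the oracle score $2v^o_{r,t,k}\varepsilon_{r,k}$ of Cai et al. (2019), so $s_{e,k}$ is their variance parameter. Such scores also arise in doubly robust estimation of odds ratios (Tchetgen Tchetgen et al., 2010).

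We fit the nodewise regressions of Ravikumar et al. (2010) to the first batch. Let $\hat u_r=\sum_{j\ne r}\hat\theta_{r,j}x_j$ minimize
$$
\frac1N\sum_{i=1}^N\log[1+\exp\{-2X_r^{(i)}u(X^{(i)})\}]+10\tau|u|_1\tag{4}
$$
over affine functions not involving $x_r$. Put
$$
\hat z_e=(\hat\theta_{r,t},\ \hat u_r-\hat\theta_{r,t}x_t,\ \hat u_t-\hat\theta_{t,r}x_r),\qquad\hat\psi_e=\psi(x_r,x_t;\hat z_e).
$$
Let $\hat F_e$ be the average of $\omega(\hat z_e)$ over the $X$ observations in the second batch, and let $\hat\sigma_e=\max\{(\beta\hat F_e)^{1/2},32\tau\}$.

The same function $\hat\psi_e$ is applied to both samples. In block $i$, subtract its average over the $Y$ observations from its average over the $X$ observations, and divide by $\hat\sigma_e$. Call the result $Z_{i,e}$. Then $|2\tau Z_{i,e}|\le1/2$. Let $S_{i,e,f}$ be the sample covariance of $\hat\psi_e$ and $\hat\psi_f$ over the whole block, with divisor $b_1+b_2-1$, and put $\Gamma_{i,e,f}=\beta S_{i,e,f}/(\hat\sigma_e\hat\sigma_f)$.

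Let $\mathcal J$ be the set of even integers in $[\epsilon^6L,13L]$. For $0<\lambda\le2$, with $I$ ranging over subsets of $\{1,\dots,N\}$, define
$$
K_e(\lambda)=\frac12\prod_{i=1}^N(1+\lambda\tau Z_{i,e})+\frac12\prod_{i=1}^N(1-\lambda\tau Z_{i,e}),\qquad
H_e(\lambda)=\sum_{|I|\in\mathcal J}\prod_{i\in I}\lambda\tau Z_{i,e},
$$
$$
T_\lambda=\sum_eH_e(\lambda),\qquad V_\lambda=\sum_{e,f}\sum_{|I|\in\mathcal J}\prod_{i\in I}\lambda^2\tau^2\Gamma_{i,e,f}.
$$

*Remark 1.* The positive quantity $K_e$ acts as a likelihood ratio, and $H_e$ keeps its terms with degree in $\mathcal J$. Under the null, a correlation $\rho$ between two scores enters the covariance of their $H_e$ only through powers $\rho^j$ with $j\ge\epsilon^6\log p$. If $\rho\to0$, however slowly, these are smaller than every power of $p$. He et al. (2021) used U-statistics of fixed order for high-dimensional testing, and Cai & Low (2011) used polynomials of logarithmic degree for estimating functionals.

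### 2.3. Implementation of the testing procedure

We use two families of functions bounded by one.

The family $\mathcal G_1$ consists of all $\omega(\hat z_e)$ and all $x_jx_l(\tanh\hat u_r)^a$, where $0\le j,l\le p$, $1\le r\le p$ and $a\in\{0,1,2\}$.

The family $\mathcal G_2$ consists of all $x_{j_1}\cdots x_{j_m}\ell(x)\ell'(x)$, where $0\le j_1,\dots,j_m\le p$ and each of $\ell,\ell'$ is an average of $m$ elements of $\{\pm x_0,\dots,\pm x_p\}$. Repetitions are allowed.

Let $\alpha_0=\alpha/(h+3)$. The test $\Psi_{\alpha,h,m}$ rejects if any of the following steps does.

*Step 1.* Write $g_i=g(X^{(i)})-g(Y^{(i)})$ for the second batch. Reject if, for some $l\in\{1,2\}$ and $g\in\mathcal G_l$,
$$
\Big(\sum_ig_i\Big)^2>2\log(2|\mathcal G_l|/\alpha_0)\sum_ig_i^2 .
$$

*Step 2.* Reject if $\sum_eK_e(2)>q/\alpha_0$.

*Step 3.* Reject if $T_\lambda>(V_\lambda/\alpha_0)^{1/2}$ for some $\lambda\in\{\epsilon,2\epsilon,\dots,1\}$.

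A version without tuning parameters is
$$
\Psi^*_\alpha=\max\{\Psi_{2^{9-h-m}\alpha,\,h,\,m}:10\le h\le n,\ 1\le m\le n\}.
$$

*Remark 2.* The sums over $I$ can be read from the coefficients of a product of $N$ linear polynomials. Hence, for fixed $h$ and $m$, the test $\Psi_{\alpha,h,m}$ requires $p$ convex programs and polynomially many further operations.

## 3. THEORETICAL PROPERTIES

### 3.1. Assumptions

The following assumptions are needed only for power.

*Assumption 1.* For a constant $C_w>0$, we have $\max_{1\le r\le p}|u_{r,k}|_1\le C_w$ for $k=1,2$.

*Assumption 2.* For a constant $\kappa>0$,
$$
\max_{1\le r\le p}\sum_{j\ne r}\min\{|\delta_{r,j}|,(\log p/n)^{1/2}\}\le\kappa .
$$

Assumption 1 is Assumption 2 of Cai et al. (2019), with fields included. The constant $C_w$ is arbitrary, so correlations need not decay. Assumption 2 uses the capped $\ell_1$ measure of Zhang & Zhang (2014). It holds if each row of $\Delta$ has at most $\kappa(n/\log p)^{1/2}$ nonzero entries. In particular, it holds eventually for every $\kappa$ under the degree condition quoted in §1.2.

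No separate eigenvalue or dependence conditions are needed, because of the next lemma.

**LEMMA 1.** *Under Assumption 1 there is a constant $C$, depending only on $C_w$, such that for $k=1,2$:*

(i) *$1/C\le F_{e,k}\le1$ for every $e$;*

(ii) *for every $e$ and $0<y\le1$, at most $Cy^{-2}$ pairs $f$ satisfy $|E_k(\psi_{e,k}\psi_{f,k})|>y$;*

(iii) *$\sum_{j=1}^pa_j^2\le C\,E_k(\sum_{j=0}^pa_jx_j)^2$ for all real $a_0,\dots,a_p$.*

Part (ii) is a counting version of Lemma 1 of Cai et al. (2019). Variance bounds like (iii) appear in Dagan et al. (2021).

### 3.2. Size and optimality of the global test

**THEOREM 1.** *Let $p\ge2$ and $n\ge10$. If the two samples come from the same distribution on $\{-1,1\}^p$, whether or not it has the form (1), then each of $\Psi_{\alpha,h,m}$ and $\Psi^*_\alpha$ rejects with probability at most $\alpha$.*

Let $\mathcal U(\gamma,c,\kappa)$ be the set of $(\Theta_1,\Theta_2)$ that satisfy Assumptions 1 and 2 and for which at least $p^\gamma$ pairs $e$ have
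$$
\frac{|\delta_e|}{(s_{e,1}/n_1+s_{e,2}/n_2)^{1/2}}\ge c(\log p)^{1/2}.\tag{5}
$$
Let $\mathcal T_\alpha$ be the set of tests with rejection probability at most $\alpha$ at $\Theta_1=\Theta_2=0$. It contains every level-$\alpha$ test of $H_0$.

**THEOREM 2.** *Fix $0<\alpha<1$ and $C_w>0$, and let $p\to\infty$ with $\log p=o(n)$.*

(i) *For every $\xi>0$ there exist $h$, $m$ and $\kappa>0$, depending only on $\xi$ and $C_w$, such that for every $\gamma\in[0,1]$,*
$$
\inf_{\mathcal U\{\gamma,\,c^*(\gamma)+\xi,\,\kappa\}}\mathrm{pr}(\Psi_{\alpha,h,m}=1)\to1 .
$$
*The same holds for $\Psi^*_\alpha$, which does not depend on $\xi$, $C_w$ or $\gamma$.*

(ii) *For every $\gamma\in[0,1)$, $0<c<c^*(\gamma)$ and $\kappa>0$,*
$$
\limsup_{p\to\infty}\ \sup_{T\in\mathcal T_\alpha}\ \inf_{\mathcal U(\gamma,c,\kappa)}\mathrm{pr}(T=1)\le\alpha.\tag{6}
$$

*Remark 3.* If $\Delta$ has degree $o\{(n/\log p)^{1/2}\}$, the single test $\Psi^*_\alpha$ is therefore consistent everywhere above (2). With $p$ or more changes, every $c>0$ suffices. The range $\log p=o(n)$ is nearly the whole nontrivial range, since the classes are eventually empty if $\log p/n\to\infty$.

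*Remark 4.* Let $\gamma>1/2$ and $c^*(\gamma)<c<2-(2\gamma)^{1/2}$. Take $\Theta_2=0$, and let $\Theta_1$ be a matching of $\lceil p^\gamma\rceil$ weak edges with equality in (5). Consider the maximum test of Cai et al. (2019), computed from their oracle estimators $\tilde\theta_{e,k}$ and the true variances, with $\log p=o(n^{1/3})$. By Cramér's moderate deviation theorem and the union bound, its power is at most
$$
-\log(1-\alpha)+p^{\gamma-(2-c)^2/2+o(1)}+o(1)\to-\log(1-\alpha).
$$
For $\alpha=0.05$ this limit is below $0.052$, whereas the power of $\Psi^*_\alpha$ tends to one.

### 3.3. Sharpness of the sparsity assumption

In Theorem 2(i), $\kappa$ depends on the distance $\xi$ from the boundary. This cannot be avoided.

**THEOREM 3.** *Fix $\gamma\in[0,1)$ and $\varrho,\kappa,C_w>0$. Suppose that $\log p=o(n^{1/3})$ and $n\le p^{1-\gamma-\varrho}$. Then (6) holds with*
$$
c=c^*(\gamma)+\varrho\min(\kappa,C_w)/120 .
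$$
*It remains true if $\Delta$ is required to have degree at most $\kappa(n/\log p)^{1/2}$.*

*Remark 5.* The proof hides part of each changed edge behind many undetectable paths of length two. Ren et al. (2015) used a related device for estimating one entry of a Gaussian precision matrix. Taking $\gamma=0$ and $\kappa$ and $C_w$ large shows that Assumption 1 alone does not guarantee detection at the constant 4, or at any other absolute constant.

## 4. DISCUSSION

The boundary (2) is minimax, and the least favourable alternatives lie near the empty network. At a particular network, dependence may permit a lower boundary, as it does for normal means (Hall & Jin, 2010). The exact boundary for fixed $\kappa>0$ is also left open.

Our results are theoretical. The values of $m$ and $1/\kappa$ supplied by the proof are very large, and we make no claim about power at moderate sample sizes.

## SUPPLEMENTARY MATERIAL

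Below, $C$ denotes constants depending only on $C_w$ and $h$. They do not depend on $m$, $\kappa$ or $\alpha$. In §§S3–S6, inequalities are asserted for sufficiently large $p$, where the threshold may depend on all fixed quantities.

### S1. Proof of Lemma 1

We omit $k$. Part (i) holds because $z_e\in[-C_w,C_w]^3$.

For (ii), let $e=(r,t)$ and let $j$ be an endpoint of $f$ outside $e$. By (3), $E(\psi_f\mid x_{-j})=0$. Since $\psi$ is Lipschitz in $z$ on bounded sets,
$$
|E(\psi_e\psi_f)|=|E\{(\psi_e-\psi_e|_{x_j=1})\psi_f\}|\le C(|\theta_{r,j}|+|\theta_{t,j}|).
$$
The right side exceeds $y$ for at most $C/y$ vertices $j$. If $|E(\psi_e\psi_f)|>y$, both endpoints of $f$ must lie among these vertices, $r$ and $t$. This proves (ii).

For (iii), let $U_j=x_j-\tanh u_j$, so that $E(U_j\mid x_{-j})=0$. Then $E(U_jx_l)=0$ for $l\ne j$, and
$$
\mathrm{sech}^2C_w\le E(U_jx_j)=E(U_j^2)\le1.
$$
For $l\ne j$ we also have $|E(U_jU_l)|=|E\{U_j(U_l-U_l|_{x_j=0})\}|\le|\theta_{j,l}|$. Thus $U=\sum_{j\ge1}a_jU_j$ satisfies
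$$
E(U^2)\le(1+C_w)\sum_{j\ge1}a_j^2,\qquad E\Big(U\sum_{j\ge0}a_jx_j\Big)\ge\mathrm{sech}^2(C_w)\sum_{j\ge1}a_j^2 .
$$
The Cauchy–Schwarz inequality gives (iii). ∎

### S2. Proof of Theorem 1

Given the first batch, the $g_i$ in Step 1 are independent and symmetric. Condition on their absolute values and apply Hoeffding's inequality. Each $g\in\mathcal G_l$ causes rejection with probability at most $\alpha_0/|\mathcal G_l|$, so Step 1 has size at most $2\alpha_0$.

Now condition on both batches and on the unordered contents of every block. The allocations to the two samples are uniform within blocks and independent across blocks. The moment formulas for sampling without replacement give $E(Z_{i,e})=0$ and $E(Z_{i,e}Z_{i,f})=\Gamma_{i,e,f}$. Hence $K_e(2)$ is positive with mean one, and $E(T_\lambda^2)=V_\lambda$. The last identity also shows that $V_\lambda\ge0$ for every dataset.

By Markov's inequality, Steps 2 and 3 have sizes at most $\alpha_0$ and $h\alpha_0$. The total is at most $\alpha$. For $\Psi^*_\alpha$, use $\sum_{h\ge10,\,m\ge1}2^{9-h-m}=1$. ∎

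### S3. Technical lemmas

The first lemma is the usual slow rate for logistic regression; compare Klivans & Meka (2017) and Wu et al. (2019).

**LEMMA S1.** *Under Assumption 1, with probability $1-O(1/p)$, we have $|\hat u_r|_1\le3C_w$ and $E_1(\hat u_r-u_{r,1})^2\le C\tau$ for all $r$.*

*Proof.* Let $\hat{\mathcal R}$ be the average loss in (4), let $\mathcal R$ be its expectation, and write $u=u_{r,1}$. By Hoeffding's inequality, with probability at least $1-2p^{2-25/8}$, every coordinate of $\nabla\hat{\mathcal R}(u)$ is at most $5\tau$ in absolute value, for all $r$. Convexity and (4) then give
$$
-5\tau(|\hat u_r|_1+|u|_1)\le\hat{\mathcal R}(\hat u_r)-\hat{\mathcal R}(u)\le10\tau(|u|_1-|\hat u_r|_1).
$$
So $|\hat u_r|_1\le3C_w$, and the empirical excess risk is at most $10C_w\tau$.

On the $\ell_1$ ball of radius $3C_w$ the loss is bounded and Lipschitz. Symmetrization, contraction and the maximal inequality for $p$ Rademacher averages give $E\sup|\hat{\mathcal R}-\mathcal R|\le C\tau$. By the bounded differences inequality, this supremum is at most $C\tau$ with probability at least $1-p^{-2}$. Finally, $\nabla\mathcal R(u)=0$, so Taylor's theorem gives
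$$
\mathcal R(\hat u_r)-\mathcal R(u)\ge\tfrac12\,\mathrm{sech}^2(3C_w)\,E_1(\hat u_r-u)^2 .
$$
Combining these bounds proves the lemma. ∎

The next lemma gives the cancellation of the two biases. Conditionally on both batches, put
$$
\nu_e=E(Z_{i,e})/\tau=D(\hat\psi_e)/(\tau\hat\sigma_e).
$$

**LEMMA S2.** *Let $\log p=o(n)$ and fix $h$ and $\zeta>0$. There exist $m$ and $\kappa\in(0,1]$, depending only on $C_w$, $h$ and $\zeta$, with the following property. Under Assumptions 1 and 2, with probability $1-O(1/p)$, either Step 1 rejects or, for all $e$ and $k$,*
$$
E_k(\hat\psi_e-\psi_{e,k})^2+(\hat F_e-F_{e,k})^2\le C\tau,\tag{S1}
$$
$$
\Big|\nu_e-\frac{F_{e,1}\delta_e}{\tau\hat\sigma_e}\Big|\le\frac\zeta2 .\tag{S2}
$$

*Proof.* For $g\in\mathcal G_l$, let $y=N^{-1}\log(p|\mathcal G_l|)$ and $\|g\|^2=E_1g^2+E_2g^2$. Given the first batch, Bernstein's inequality shows that with probability $1-O(1/p)$, for all such $g$,
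$$
\Big|\frac1N\sum_ig_i-D(g)\Big|\le C(\|g\|y^{1/2}+y),\qquad\frac1N\sum_ig_i^2\le C(\|g\|^2+y).
$$
By Hoeffding's inequality, $\max_e|\hat F_e-E_1\omega(\hat z_e)|\le2\tau$ with probability $1-O(1/p)$. Assume these events and that of Lemma S1, and suppose Step 1 does not reject. Since $|\mathcal G_1|\le Cp^3$ and $|\mathcal G_2|\le(2p+2)^{3m}$,
$$
|D(g)|\le C\tau\quad(g\in\mathcal G_1),\qquad|D(g)|\le C(m^{1/2}\tau\|g\|+m\tau^2)\quad(g\in\mathcal G_2).\tag{S3}
$$

*Closeness of the two regressions.* Put $v_r=u_{r,1}-\hat u_r$ and $w_r=u_{r,1}-u_{r,2}$. As $|v_r|_1\le4C_w$, (S3) gives $|D(v_r^2)|\le C\tau$. Thus $E_kv_r^2\le C\tau$ in both populations. For $j\ne r$,
$$
D(x_jx_r)=D(x_j\tanh u_{r,1})+E_2\{x_j(\tanh u_{r,1}-\tanh u_{r,2})\}.
$$
The left side is $O(\tau)$ by (S3). So is the first term on the right, by (S3) and the expansion
$$
\tanh u_{r,1}=\tanh\hat u_r+(1-\tanh^2\hat u_r)v_r+O(v_r^2).
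$$
Hence the last term is $O(\tau)$. Multiplying it by $\delta_{r,j}$ and summing over $j$ gives
$$
\mathrm{sech}^2(C_w)\,E_2w_r^2\le E_2\{w_r(\tanh u_{r,1}-\tanh u_{r,2})\}\le C\tau|w_r|_1.\tag{S4}
$$

Write $a=(E_2w_r^2)^{1/2}$. By Assumption 2, at most $C\kappa/\tau$ of the $|\delta_{r,j}|$ exceed $(L/n)^{1/2}$, and the others sum to at most $\kappa$. Also $|\delta_{r,0}|\le a+\sum_{j\ge1}|\delta_{r,j}|$. Lemma 1(iii) and $\kappa/\tau\to\infty$ therefore give $|w_r|_1\le2\kappa+C(\kappa/\tau)^{1/2}a$. Substitution in (S4) yields $a^2\le C\kappa\tau+C(\kappa\tau)^{1/2}a$, so $a^2\le C\kappa\tau$.

By Lemma 1(iii) again, $\delta_e^2\le C\kappa\tau$ and $(\hat\theta_{r,t}-\theta_{r,t,1})^2\le C\tau$ for $r,t\ge1$. Consequently,
$$
E_k|z_{e,1}-\hat z_e|^2\le C\tau\quad(k=1,2),\qquad E_2|z_{e,1}-z_{e,2}|^2\le C\kappa\tau.\tag{S5}
$$
Smoothness of $\psi$ and $\omega$, together with $|D\{\omega(\hat z_e)\}|\le C\tau$, proves (S1).

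*Products of two small functions.* Let $u,v$ be affine, with $|u|_1,|v|_1\le1$ and $\|u\|^2+\|v\|^2\le C\tau$. Let $\chi$ be a monomial of degree at most $m$. We use Maurey's sampling argument (Pisier, 1981).

The function $u$ is a convex combination of the $\pm x_j$. Let $\ell$ be the average of $m$ independent draws from this combination. At each $x$, $\ell(x)$ has mean $u(x)$ and second moment at most $u(x)^2+1/m$. Construct $\ell'$ independently from $v$. Then $\chi\ell\ell'\in\mathcal G_2$, its mean over the draws is $\chi uv$, and the mean of $\|\chi\ell\ell'\|^2$ is at most $2m^{-2}+C\tau$. Averaging (S3) gives, for fixed $m$,
$$
|D(\chi uv)|\le C\tau\{m^{-1/2}+o(1)\}.\tag{S6}
$$

*The mean difference.* Define $M(z,z')=\sum_{x,y}\pi_z(x,y)\psi(x,y;z')$. By (3), $M(z',z')=0$, and the gradient in the first argument at $z'$ is $(\omega(z'),0,0)$. Hence, for continuous functions $G_{ij}$,
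$$
M(z,z')=\omega(z')(z-z')_1+\sum_{i,j=1}^3G_{ij}(z,z')(z-z')_i(z-z')_j.\tag{S7}
$$
Neither $z_{e,k}$ nor $\hat z_e$ depends on $(x_r,x_t)$. Conditioning on the other variables therefore gives
$$
D(\hat\psi_e)=E_2\{M(z_{e,1},\hat z_e)-M(z_{e,2},\hat z_e)\}+D\{M(z_{e,1},\hat z_e)\}.\tag{S8}
$$

By the mean value theorem, the first term of (S8) differs from $\delta_eE_2\omega(\hat z_e)$ by at most
$$
C\,E_2\{|z_{e,1}-z_{e,2}|(|z_{e,1}-\hat z_e|+|z_{e,2}-\hat z_e|)\}\le C\kappa^{1/2}\tau,
$$
where we used (S5). Moreover, $|\delta_e|\,|E_2\omega(\hat z_e)-F_{e,1}|\le C\kappa^{1/2}\tau$.

Insert (S7) in the second term of (S8). The linear part contributes $(\theta_{r,t,1}-\hat\theta_{r,t})D\{\omega(\hat z_e)\}=O(\tau^{3/2})$. Given $\iota>0$, approximate each $G_{ij}$ within $\iota$ on $[-3C_w,3C_w]^6$ by a polynomial. By (S5), this changes the quadratic part by at most $C\iota\tau$.

The six arguments of these polynomials are affine functions with $|\cdot|_1\le3C_w$. Each polynomial therefore expands into monomials in $x$ of degree at most $m_\iota$, with total absolute coefficient at most $C_\iota$. Both numbers depend only on $\iota$ and $C_w$. For $m\ge m_\iota$, apply (S6) to the components of $(z_{e,1}-\hat z_e)/(4C_w)$. Altogether,
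$$
|D(\hat\psi_e)-F_{e,1}\delta_e|\le C\tau\{\kappa^{1/2}+\iota+C_\iota m^{-1/2}+o(1)\}.
$$
Since $\beta\ge\epsilon/2$, (S1) gives $\hat\sigma_e=(\beta\hat F_e)^{1/2}\ge1/C$. Choosing $\kappa$ and $\iota$ small, and then $m$ large, proves (S2). ∎

For the rest of §S3 and in §S4, condition on batches for which (S1) and (S2) hold. The vectors $(Z_{i,e})_e$ are then independent and identically distributed over $i$, with $|Z_{i,e}|\le C$.

By (S1), $|D(\hat\psi_e)|\le C\tau^{1/2}$. With $b=b_1+b_2$,
$$
E(S_{i,e,f})=\sum_{k=1}^2\frac{b_k}b\,\mathrm{cov}_k(\hat\psi_e,\hat\psi_f)+\frac{b_1b_2}{b(b-1)}D(\hat\psi_e)D(\hat\psi_f).
$$
Let $\Sigma_{e,f}$ stand for any of $\mathrm{cov}(Z_{i,e},Z_{i,f})$, $E(Z_{i,e}Z_{i,f})$ and $E(\Gamma_{i,e,f})$. By (S1), each of these arrays is entrywise within $C\tau^{1/2}$ of a convex combination of the two correlation matrices of the oracle scores.

Write $e\sim f$ if $|E_k(\psi_{e,k}\psi_{f,k})|>L^{-2}$ for some $k$, and set $\rho=C(L^{-2}+\tau^{1/2})=o(1)$. Lemma 1 gives, uniformly,
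$$
\#\{f:f\sim e\}\le CL^4,\quad\Sigma_{e,e}=1+o(1),\quad|\Sigma_{e,f}|\le1+o(1),\quad|\Sigma_{e,f}|\le\rho\ \ (e\not\sim f).\tag{S9}
$$
Put $W_e=(N\tau)^{-1}\sum_iZ_{i,e}$. It has mean $\nu_e$ and variance $\{1+o(1)\}/L$.

**LEMMA S3.** *Fix $0<\lambda\le2$ and $c,y>0$. Let $S$ be a set of pairs on which $|\nu_e|\ge c$.*

(i) *Uniformly in $e$, $K_e(\lambda)\ge p^{\lambda|W_e|-\lambda^2/2-o_p(1)}$.*

(ii) *If $|S|\ge p^{y^2/2}$, at least $|S|p^{-y^2/2}$ pairs in $S$ have $|W_e|\ge c+y-o_p(1)$.*

(iii) *If $|S|\ge p^{\lambda^2/2}$, then $\sum_{e\in S}K_e(\lambda)\ge|S|p^{\lambda c-o_p(1)}$.*

*Proof.* Hoeffding's inequality and (S9) give $\max_e|N^{-1}\sum_iZ_{i,e}^2-1|=o_p(1)$. Keep the product in $K_e$ whose sign agrees with $W_e$, and use $\log(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le1/2$. Since $N\tau^2=L$ and $\tau\to0$, this proves (i).

For (ii), we combine a second moment bound with concentration, as in Frieze (1990). Let $U_e=\mathrm{sign}(\nu_e)(W_e-\nu_e)$, and let $U^*$ be the $\lceil|S|p^{-y^2/2}\rceil$th largest of the $U_e$ with $e\in S$. Fix $0<y'<y$ and let $Q=\#\{e\in S:U_e\ge y'\}$.

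We use the following consequence of Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2). A sum of $N$ independent, identically distributed, uniformly bounded, centred variables of variance $1+o(1)$ exceeds $xN^{1/2}$ with probability $\exp[-\{1+o(1)\}x^2/2]$, provided $x\to\infty$ and $x=o(N^{1/2})$. Hence $EQ=|S|p^{-y'^2/2+o(1)}$.

For $e\not\sim f$, Bernstein's inequality gives $\mathrm{pr}(U_e+U_f\ge2y')\le p^{-y'^2+o(1)}$. Therefore
$$
EQ^2\le CL^4EQ+|S|^2p^{-y'^2+o(1)}\le p^{o(1)}(EQ)^2 .
$$
As $EQ/2\ge|S|p^{-y^2/2}$, the Paley–Zygmund inequality gives $\mathrm{pr}(U^*\ge y')\ge p^{-o(1)}$.

Changing one block changes $U^*$ by at most $C/(N\tau)$. The bounded differences inequality gives $\mathrm{pr}(|U^*-EU^*|\ge x)\le2p^{-x^2/C}$. The last two bounds force $EU^*\ge y'-o(1)$, and then $U^*\ge y'-o_p(1)$. Since $y'<y$ is arbitrary, (ii) follows.

Part (iii) follows from (i) and (ii) with $y=\lambda$. ∎

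### S4. Proof of Theorem 2(i)

Choose $h\ge10$ so large that $(1-3\epsilon)^{1/2}(c+\xi)\ge c+4\epsilon$ for all $c\in[0,2]$. Set $\eta=\epsilon^6$ and $\zeta=\exp(-4/\eta)$, and take $m$ and $\kappa$ from Lemma S2.

Consider any sequence of parameters in the class and any sequence of batches satisfying (S1) and (S2). It suffices to show that Step 2 or Step 3 rejects with conditional probability tending to one. By passing to subsequences, we may assume that each case distinction below is the same for all $p$.

Write $c^*=c^*(\gamma)$, and let $S$ be the set of pairs satisfying (5) with $c=c^*+\xi$. Since $Nb_k\ge(1-3\epsilon)n_k$, (S1) gives
$$
\tau\hat\sigma_e/F_{e,1}\le\{1+o(1)\}(1-3\epsilon)^{-1/2}\{L(s_{e,1}/n_1+s_{e,2}/n_2)\}^{1/2}.
$$
By (S2),
$$
|S|\ge p^\gamma,\qquad|\nu_e|\ge c^*+3\epsilon\quad(e\in S).\tag{S10}
$$

*Cases settled by Step 2.* We have $\max_e|W_e|\ge2+3\epsilon-o_p(1)$ in each of the following cases.

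- If $\gamma=0$, or if some $|\nu_e|>3$, apply Chebyshev's inequality to a single pair.
- If $0<\gamma\le1/2$, apply Lemma S3(ii) with $y=(2\gamma)^{1/2}$.

Lemma S3(i) then gives $\sum_eK_e(2)\ge p^{2+6\epsilon-o_p(1)}$, so Step 2 rejects with probability tending to one.

It remains to treat $1/2<\gamma\le1$ with $\max_e|\nu_e|\le3$. Choose a grid point $\lambda$ with $c^*<\lambda\le c^*+\epsilon$. Omit it from $H_e$ and $K_e$, and put
$$
B=p^{1+\lambda^2/2+\epsilon^2}.
$$
By independence of the blocks and (S9),
$$
EV_\lambda\le\sum_{e,f}\sum_{j\ge\eta L}\frac{(\lambda^2L|E\Gamma_{1,e,f}|)^j}{j!}\le CqL^4p^{\lambda^2+o(1)}+q^2\rho^{\eta L}p^{\lambda^2}=o(B^2).
$$
Thus $V_\lambda^{1/2}=o_p(B)$. It is enough to show that $T_\lambda/B\to\infty$ in probability.

*A moment bound.* For a set $J$ of degrees, let $H_{e,J}=\sum_{|I|\in J}\prod_{i\in I}\lambda\tau Z_{i,e}$. Suppose that $R>0$ and $R^j\ge R^{j_0}$ for all $j\in J$. Expand $E(H_{e,J}H_{f,J})$ over pairs $(I,I')$ and take absolute values. Insert the factor $R^{|I|+|I'|-2j_0}\ge1$, and extend the sum to all pairs of subsets. This gives
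$$
\begin{aligned}
|E(H_{e,J}H_{f,J})|&\le R^{-2j_0}\{1+R\lambda\tau^2(|\nu_e|+|\nu_f|)+R^2\lambda^2\tau^2|E(Z_{1,e}Z_{1,f})|\}^N\\
&\le R^{-2j_0}\,p^{R\lambda(|\nu_e|+|\nu_f|)+R^2\lambda^2|E(Z_{1,e}Z_{1,f})|}.
\end{aligned}\tag{S11}
$$

The difference $K_e-H_e$ consists of the even degrees below $\eta L$ and those above $13L$. For the former, take $R=\eta$ and $j_0=\eta L$. The second moment is at most $p^{2\eta\log(1/\eta)+7\eta}\le p^{\epsilon^3/4}$. For the latter, take $R=3$ and $j_0=13L$. The second moment is at most $p^{27-26\log3+o(1)}\le1$. Hence
$$
E|K_e-H_e|\le2p^{\epsilon^3/8}.\tag{S12}
$$

Partition the pairs into
$$
S_0=\{e:|\nu_e|\le\zeta\},\quad S_1=\{e:\zeta<|\nu_e|\le\epsilon^2/2\},\quad S_2=\{e:|\nu_e|>\epsilon^2/2\}.
$$
Taking $R=1$ in (S11) gives $EH_e^2\le p^{\lambda^2+\epsilon^2+o(1)}$ on $S_0\cup S_1$. By (S9),
$$
\sum_{e,f\in S_0\cup S_1:\ e\sim f}(EH_e^2\,EH_f^2)^{1/2}=o(B^2).\tag{S13}
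$$

*Small means.* For $e,f\in S_0$ with $e\not\sim f$, take $R=1/\zeta$ and $j_0=\eta L$ in (S11). As $R$ is fixed and $\rho\to0$, we obtain $|E(H_eH_f)|\le p^{-6+o(1)}$. Together with (S13), this shows that $\sum_{S_0}H_e=o_p(B)$.

*Intermediate means.* We claim that $\mathrm{pr}(\sum_{S_1}H_e<-B)\to0$.

Suppose first that $N\le L^9$. By (S2), $|\delta_e|\ge\zeta\tau/C$ on $S_1$. Assumption 2 then gives $|S_1|=O(p/\tau)=O(pL^4)$. Since $K_e>0$, the claim follows from (S12).

Suppose next that $N>L^9$, so that $\rho L\to0$. With $\mu_e=\tau\nu_e$, write
$$
H_e=\sum_Ia_{e,|I|}\prod_{i\in I}(Z_{i,e}-\mu_e),\qquad a_{e,l}=\sum_{j\in\mathcal J,\ j\ge l}\binom{N-l}{j-l}(\lambda\tau)^j\mu_e^{j-l}.
$$
All terms of $a_{e,0}=EH_e$ are nonnegative, because the degrees are even. Since $\binom{N-l}{j-l}\le\binom Nj(j/N)^l$ and $j\le13L$, we have $|a_{e,l}|\le(13\tau/\zeta)^lEH_e$ on $S_1$. For $e,f\in S_1$ with $e\not\sim f$, it follows that
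$$
|\mathrm{cov}(H_e,H_f)|\le EH_e\,EH_f\{(1+169\tau^2\rho/\zeta^2)^N-1\}=o(1)\,EH_e\,EH_f .
$$
Put $\mu=\sum_{S_1}EH_e\ge0$. With (S13), we get $\mathrm{var}(\sum_{S_1}H_e)=o(\mu^2+B^2)$. Chebyshev's inequality at distance $\mu+B$ proves the claim.

*Large means.* We have $S\subseteq S_2$, $|S|\ge p^{1/2}\ge p^{\lambda^2/2}$ and $\gamma=1-c^{*2}/2$. Moreover,
$$
\gamma+\lambda(c^*+3\epsilon)=1+\frac{\lambda^2}2-\frac{(\lambda-c^*)^2}2+3\epsilon\lambda\ge1+\frac{\lambda^2}2+\frac{5\epsilon^2}2 .
$$
By (S10) and Lemma S3(iii), $\sum_{S_2}K_e/B\to\infty$ in probability.

By (S12), $\sum_{S_2}|K_e-H_e|=O_p(|S_2|p^{\epsilon^3/8})$. If $|S_2|\le p$, this is $o_p(B)$. If $|S_2|>p$, Lemma S3(iii) applied to $S_2$ gives $\sum_{S_2}K_e\ge|S_2|p^{\epsilon^3/2-o_p(1)}$. In both cases, $\sum_{S_2}H_e=\{1+o_p(1)\}\sum_{S_2}K_e$.

Adding the three contributions shows that $T_\lambda/B\to\infty$ in probability. This proves the assertion for $\Psi_{\alpha,h,m}$. The choices of $h$, $m$ and $\kappa$ did not depend on $\alpha$. The assertion therefore also holds at level $2^{9-h-m}\alpha$, and hence for $\Psi^*_\alpha$. ∎

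### S5. Proof of Theorem 2(ii)

We construct a prior that lies in the alternative class with probability tending to one, and whose mixture law approaches the null law $P_0$ at $\Theta_1=\Theta_2=0$ in total variation. This implies (6). As in Cai & Wu (2014), we use the squared Hellinger distance $\mathcal H^2$, which is subadditive over products.

Choose $c'\in(c,c^*(\gamma))$, and then $\gamma'\in(\gamma,1)$ with $c'<c^*(\gamma')$. Let $A_1,A_2,A_3$ be disjoint vertex sets of size $p_0=\lfloor p/3\rfloor$. Independently, each $j\in A_2$ selects at most one parent, choosing each $a\in A_1$ with probability $\varpi=p^{\gamma'}/p_0^2$. Every edge of the resulting forest has weight $\vartheta_k$ in population $k$, where
$$
\vartheta_1=\frac{n_2\delta}{n_1+n_2},\qquad\vartheta_2=-\frac{n_1\delta}{n_1+n_2},\qquad\delta=c'\{L(1/n_1+1/n_2)\}^{1/2}.
$$
All other parameters are zero. Then $\delta\to0$ and $n_1\vartheta_1^2+n_2\vartheta_2^2=c'^2L$.

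The number of edges is binomial with mean $p^{\gamma'}$. The expected number that meet another edge is $O(p^{2\gamma'-1})=o(p^{\gamma'})$. The probability that some degree reaches $d_0$ is at most $p_0(p^{\gamma'}/p_0)^{d_0}$, which tends to zero for a large constant $d_0$.

Thus, with probability tending to one, the degrees are bounded and there are at least $\lceil p^\gamma\rceil$ isolated edges. On this event all neighbourhood weights tend to zero, so $s_{e,k}\to1$ uniformly. The parameters then belong to $\mathcal U(\gamma,c,\kappa)$.

The data columns in $A_1$ have the same law under the mixture as under $P_0$. Given them, the columns $j\in A_2$ are independent, with likelihood ratios $1+\varpi\sum_{a\in A_1}(\Lambda_{a,j}-1)$, where
$$
\Lambda_{a,j}=\prod_{i=1}^{n_1}(1+X_a^{(i)}X_j^{(i)}\tanh\vartheta_1)\prod_{i=1}^{n_2}(1+Y_a^{(i)}Y_j^{(i)}\tanh\vartheta_2).
$$
For fixed $j$, the $\Lambda_{a,j}$ are independent under $P_0$ and have mean one. For $1<b\le2$,
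$$
E_0\Lambda_{a,j}^b=\prod_{k=1}^2\Big\{\frac{\cosh(b\vartheta_k)}{\cosh^b\vartheta_k}\Big\}^{n_k}=p^{b(b-1)c'^2/2+o(1)}.
$$

For $x\ge-1$ we have $\{(1+x)^{1/2}-1\}^2\le|x|^b$. For independent centred variables, $E|\sum_aU_a|^b\le2\sum_aE|U_a|^b$ (von Bahr & Esseen, 1965). Applying subadditivity conditionally on the columns in $A_1$, and then averaging, gives
$$
\mathcal H^2\le2p_0^2\varpi^bE_0|\Lambda_{a,j}-1|^b\le p^{2-b(2-\gamma')+b(b-1)c'^2/2+o(1)}.
$$
Take $b=2/c^*(\gamma')$ if $\gamma'\le1/2$, and $b=2$ otherwise. In both cases,
$$
2-b(2-\gamma')+b(b-1)c^*(\gamma')^2/2=0.
$$
Since $c'<c^*(\gamma')$, it follows that $\mathcal H^2\to0$. ∎

### S6. Proof of Theorem 3

By symmetry, assume $n_1=n$. The hypothesis forces $\varrho<1$. Put
$$
\kappa'=\min(\kappa,C_w)/4,\qquad d=\kappa'(n/L)^{1/2},\qquad w=\{\varrho L/(5n)\}^{1/2}.
$$
Start from the prior of §S5, with $\max\{0,c^*(\gamma)-\kappa'\varrho/30\}<c'<c^*(\gamma)$. Let $\mathcal M$ consist of the first $\lceil p^\gamma\rceil$ isolated edges of the forest, and let it be empty if there are too few.

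Independently, each $l\in A_3$ attaches to at most one edge of $\mathcal M$, choosing each with probability $d/p_0$. This is possible because $d|\mathcal M|=o(p)$. If $l$ attaches to $(a,j)$, its conditional distribution in population 1, given the variables in $A_1\cup A_2$, is
$$
\frac{\exp\{wx_l(x_a-x_j)\}}{2\cosh\{w(x_a-x_j)\}} .
$$
Population 2 is unchanged. The reciprocal of the denominator is proportional to $\exp\{\tfrac12x_ax_j\log\cosh(2w)\}$. Population 1 therefore still has the form (1). Each attachment creates weights $w$ and $-w$ on $(a,l)$ and $(j,l)$, and increases $\theta_{a,j,1}$ by $\tfrac12\log\cosh(2w)\sim w^2$.

*Membership of the class.* Since $d/L\to\infty$, Chernoff's bound shows that, with probability tending to one, every edge in $\mathcal M$ receives between $d/2$ and $2d$ attachments. The degrees are then at most $2d+O(1)\le\kappa(n/L)^{1/2}$. The neighbourhood weights are at most $2dw+o(1)\le C_w$. So Assumptions 1 and 2 hold.

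For $e=(a,j)\in\mathcal M$, the last two components of $z_{e,1}$ are $\pm w\sum_lx_l$, where the sum is over the attached vertices. Given $(x_a,x_j)$, these $x_l$ are independent with means $O(w)$. The second moment of $w\sum_lx_l$ is thus $O(dw^2+d^2w^4)=o(1)$. The first component of $z_{e,1}$ also tends to zero, so $s_{e,k}\to1$ for both $k$.

The left side of (5), divided by $L^{1/2}$, is therefore at least
$$
c'+\frac{dw^2/2}{(2L/n)^{1/2}}-o(1)>c'+\frac{\kappa'\varrho}{15}>c^*(\gamma)+\frac{\varrho\min(\kappa,C_w)}{120}.
$$
Hence the prior lies in the stated class with probability tending to one.

*Indistinguishability.* Compare the joint laws of the forest and the data with and without attachments. They agree on the forest and on the columns in $A_1\cup A_2$. Given these, the columns $l\in A_3$ are independent, with likelihood ratios $1+(d/p_0)\sum_{e\in\mathcal M}(\Lambda'_{e,l}-1)$, where
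$$
\Lambda'_{(a,j),l}=\prod_{i=1}^n\big[1+X_l^{(i)}\tanh\{w(X_a^{(i)}-X_j^{(i)})\}\big].
$$

Consider the law without attachments, given the forest. Distinct isolated edges are independent, and each hyperbolic tangent above is symmetric about zero. Thus the $\Lambda'_{e,l}$ have mean one and are uncorrelated over $e\in\mathcal M$. Their second moments are at most $(1+4w^2)^n\le p^{4\varrho/5}$. Conditional subadditivity now gives
$$
\mathcal H^2\le p_0(d/p_0)^2\lceil p^\gamma\rceil p^{4\varrho/5}=O(np^{\gamma-1+4\varrho/5})=O(p^{-\varrho/5}).
$$
The mixture without attachments approaches $P_0$ by §S5. So the mixture with attachments does too, and (6) follows. ∎
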